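# The shortest experiment for identifying analytic systems with an equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a single noise-free input-output experiment must be in order to determine a nonlinear discrete-time system. The systems are real analytic and have a known equilibrium; stability is not assumed.

First, we consider models that are linear in a dictionary of lagged inputs and outputs, with a true system that is accessible from the equilibrium. A randomized online procedure almost surely stops at the shortest informative length whenever that length is finite. For almost every initial state, this length is the dictionary's lag plus the dimension of the span of the regressors. Deterministic designs can be slower by an unbounded factor.

Second, we consider analytic families of state-space models with $N$ hidden states and a compact parameter set, started at rest. For almost every true parameter, a small random input identifies the input-output map globally, within $2N+1$ samples of the best possible design. With one output and $\rho$ identifiable parameters, the shortest length lies between $\rho$ and $\rho+4N+1$.

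## 1. Introduction

*Background*: Persistently exciting inputs identify controllable linear systems [1], and inputs chosen online do so with fewer samples [2]. Using the informativity conditions of [3], Camlibel, van Waarde and Rapisarda [4] found the exact minimum number of samples and a procedure that attains it.

For nonlinear systems, Sontag [5] showed that $2r+1$ generic experiments suffice for an analytic model with $r$ parameters. These experiments are independent, so the plant must be reset between them. Along a single trajectory, each sample depends on the inputs that produced the earlier ones, and it is unclear how many samples this dependence wastes. We study two questions.

> How long must one trajectory be to identify a nonlinear system?
> Can that length be reached without knowing the system?

*Contributions*: All results concern noise-free analytic systems with an equilibrium.

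- Vectors observed along one generic trajectory from rest, at any prescribed times, are linearly independent whenever separate restarts could make them so (Theorem 4).
- For dictionary models of lag $L$ and an accessible true system, the shortest experiment has length exactly $L+\rho$ for almost every initial state. Here $\rho$ is the unknown dimension of the span of the regressors. A randomized online procedure attains this length (Theorem 6), whereas deterministic ones can lose an unbounded factor (Proposition 9).
- For nonlinearly parameterized models with $N$ hidden states, started at rest, global identification costs at most $2N+1$ more samples than local identification (Theorem 10). This holds for compact parameter sets, almost every true parameter and almost every small input. It needs no controllability, observability or identifiability assumption.

*Relation to previous work*: The problem and the idea of a data-based stopping rule come from [2, 4]. Boullé, Halikias, Otto and Townsend [6] prove that, for linearly parameterized analytic systems, either no input is informative or almost every input is. We use that principle and find the length at which the second alternative sets in. Section 9 gives a fuller comparison.

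Several tools have earlier sources. Response maps, their Volterra series and Jacobian rank conditions appear in [7]. Reduction to distinct leading monomials is a known method for Wronskians [8]. The classical relative of Theorem 4, for consecutive times, is the Casoratian criterion [9]. Removing isolated alternatives with one more generic measurement is known for independent experiments [5, 10]; Lemma 11 makes this possible without a reset.

*Outline*: Sections 2–5 set up the problem. Section 6 treats dictionary models and Section 7 treats state-space models. Examples, comparisons and conclusions follow in Sections 8–10.

## 2. Notation and preliminaries

We write $[i,j]$ for an integer interval and $u_{[i,j]}=(u(i),\dots,u(j))$. *Analytic* means real analytic, and *null* refers to Lebesgue measure. We repeatedly use that a nonzero analytic function on a connected analytic manifold has a null zero set.

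Inputs take values in an open connected set $U\subseteq\mathbb R^m$ containing $0$. A *random input* consists of independent draws from a probability density on $U$.

### 2.1. Systems and responses

A *system with $n$ states* has the form
$$
x(t+1)=f(x(t),u(t)),\qquad y(t)=h(x(t),u(t)),\qquad f(0,0)=0. \tag{1}
$$
Here $X\subseteq\mathbb R^n$ is open, connected and contains $0$, and $f:X\times U\to X$ and $h:X\times U\to\mathbb R^p$ are analytic. The system starts *at rest* if $x(0)=0$.

A *response* is a sequence $g=(g_t)_{t\ge0}$ of analytic maps $g_t:U^{t+1}\to\mathbb R^q$ such that
$$
g_{t+1}(0,u(0),\dots,u(t))=g_t(u(0),\dots,u(t)). \tag{2}
$$
The outputs of (1) from rest form a response, called the response of the system. Let $W_t(g)$ be the span of the values of $g_t$. These spaces increase with $t$ by (2), and we denote their union by $W(g)$.

A response has *order at most $n$* if, for all $1\le s\le t$, the Jacobian of $(g_s,\dots,g_t)$ with respect to $u_{[0,s-1]}$ has rank at most $n$ everywhere. The response of (1) has this property, because these outputs depend on $u_{[0,s-1]}$ only through $x(s)$.

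### 2.2. Monomials and Volterra series

List the variables $u_i(t)$, $t\in\mathbb Z$, by increasing time and then by channel. For distinct monomials $\mu,\nu$, write $\mu\prec\nu$ if $\mu$ has the smaller exponent at the first variable where they differ. This total order is preserved by multiplication and by the shift $\sigma:u_i(t)\mapsto u_i(t+1)$. Moreover,
$$
\mu\prec\nu,\quad s<t\quad\Longrightarrow\quad(\sigma^s\mu)(\sigma^t\nu)\prec(\sigma^s\nu)(\sigma^t\mu). \tag{3}
$$
Indeed, the first variable in $\sigma^s(\nu/\mu)\big/\sigma^t(\nu/\mu)$ is the first variable of $\sigma^s(\nu/\mu)$, and its exponent is positive.

For a monomial in the variables with $t\le0$, its *depth* is the least $k\ge 0$ such that it involves only $u_{[-k,0]}$. The monomials of depth at most $k$ form an initial segment and are ordered lexicographically in finitely many variables. Hence $\prec$ well-orders the monomials with $t\le0$.

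By (2), every response has coefficients $c_\mu\in\mathbb R^q$, independent of $t$, such that near the origin
$$
g_t=\sum_{\operatorname{depth}\mu\le t}c_\mu\,\sigma^t\mu .
$$
A linear functional annihilates $g_t$ exactly when it annihilates these coefficients. Therefore
$$
W_t(g)=\operatorname{span}\{c_\mu:\operatorname{depth}\mu\le t\}. \tag{4}
$$

### 2.3. Curve selection

We use the following form of the curve selection lemma [11]. Let $B$ be defined in an open set $O\subseteq\mathbb R^d$ by finitely many analytic equations and strict inequalities, and let $b\in O$ lie in its closure. Then there is an analytic curve $\gamma:(-\delta,\delta)\to O$ with $\gamma(0)=b$ and $\gamma(\tau)\in B$ for $\tau>0$.

## 3. Recap of the linear case and the high-level problem

**Proposition 1** ([4]). *Consider a minimal linear system with $m$ inputs, $n\le N$ states and lag $\ell\le L$, where $L$ and $N$ are known. Put $L^a=\min(L,N-n+\ell)$. Every experiment that determines the system has length at least*
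$$
L^a+(L^a+1)m+n.
$$
*A deterministic online procedure attains this length from every initial state.*

The term $L^a$ is the time needed to fill one data window, and $(L^a+1)m+n$ is the dimension of the space of all windows. Every window after the initial wait thus supplies a new direction.

The proof in [4] shifts linear relations among the data and then invokes controllability. A nonlinear dictionary need not have this shift structure. With hidden states and nonlinear parameters, there is the further difficulty that rank conditions give only local uniqueness. We address these two difficulties in turn.

## 4. Informativity for system identification

**Definition 2.** The data $(u_{[0,t-1]},y_{[0,t-1]})$ are *informative* for a model class if all models in the class that explain them have the same response. We call $t$ the *length* of the experiment.

For linear models, having the same response means having the same transfer matrix. We now specify two classes and what "explain" means in each.

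### 4.1. Dictionary models

Fix a lag $L$ and an analytic *dictionary* $\phi:U^{L+1}\times\mathbb R^{pL}\to\mathbb R^q$ with $\phi(0)=0$. The models are
$$
y(t)=\Theta\varphi(t),\qquad \varphi(t):=\phi(u_{[t-L,t]},y_{[t-L,t-1]}),\qquad\Theta\in\mathbb R^{p\times q}. \tag{5}
$$
We call $\varphi(t)$ the *regressor*. This class includes polynomial NARX models, finite Volterra models and Hammerstein models with given basis functions. The dictionary may be redundant.

The true system is an unknown system (1) with $h(0,0)=0$, unknown $n$ and unknown initial state $x_0$. We assume:

- **(A1)** The set of states reachable from rest has an interior point (accessibility).
- **(A2)** For some $\Theta_{\rm true}$, every trajectory satisfies (5) for $t\ge L$.

A controllable linearization at the origin implies (A1).

A model *explains* the data if it satisfies (5) at the times in $[L,t-1]$. Define
$$
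V_t:=\operatorname{span}\{\varphi(L),\dots,\varphi(t-1)\}.
$$

Each model is itself a system with $\bar n:=L(m+p)$ states $z(t)=(u_{[t-L,t-1]},y_{[t-L,t-1]})$. Its regressors from rest form a response $\varphi^\Theta$ of order at most $\bar n$.

**Proposition 3.** *Let $\Theta_0$ be any explaining model. The data are informative if and only if $W(\varphi^{\Theta_0})\subseteq V_t$.*

*Proof.* If $\Theta$ and $\Theta_0$ have the same response, they have the same regressors from rest, so $\Theta-\Theta_0$ annihilates $W(\varphi^{\Theta_0})$. The converse follows by induction on time. On the other hand, $\Theta$ explains the data exactly when $\Theta-\Theta_0$ annihilates $V_t$. Thus the data are informative exactly when every matrix annihilating $V_t$ also annihilates $W(\varphi^{\Theta_0})$. ∎

We abbreviate $W_t=W_t(\varphi^{\Theta_{\rm true}})$, $W=W(\varphi^{\Theta_{\rm true}})$ and $\rho=\dim W$, and exclude the trivial case $\rho=0$. Prefixing $L$ zero inputs in (A2) shows that $\varphi^{\Theta_{\rm true}}$ gives the regressors of the true system from rest, with signals set to zero at negative times.

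### 4.2. State-space models

Let $\Omega\subseteq\mathbb R^r$ be open and connected. Consider systems with $N$ states,
$$
x(t+1)=f(x(t),u(t),\theta),\qquad y(t)=h(x(t),u(t),\theta),\qquad f(0,0,\theta)=0, \tag{6}
$$
where $f$ and $h$ are analytic on $X\times U\times\Omega$. Their responses are denoted by $g^\theta$.

The true parameter is known to lie in a compact set $K\subset\Omega$ of positive measure, and the experiment starts at rest. Write $Y_t(\theta,u)\in\mathbb R^{pt}$ for the first $t$ outputs. A parameter $\theta\in K$ *explains* the data if $Y_t(\theta,u)=y_{[0,t-1]}$.

Let $S(\theta)\subseteq\mathbb R^r$ be the span of the $\theta$-gradients of all entries of $g^\theta_t(u)$, over all $t$ and $u$. For this class, set
$$
\rho:=\max_{\theta\in\Omega}\dim S(\theta),\qquad R_t:=\max_{\theta\in\Omega,\,u\in U^t}\operatorname{rank}\partial_\theta Y_t(\theta,u),\qquad T_{\rm loc}:=\min\{t:R_t=\rho\}.
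$$
Thus $R_t\le\rho\le r$. The number $\rho$ counts the parameter combinations that arbitrarily many experiments could determine locally, and $T_{\rm loc}$ is the first length at which one experiment does so. We again assume $\rho\ge1$. Theorem 10 will show that $T_{\rm loc}$ is finite.

## 5. Formal problem statement

A *design rule* chooses $u(t)$ as a Borel function of $y_{[0,t-1]}$. It may use the model class but not the true system. A *randomized* rule may also use an independent random seed.

**Problem 1.** For dictionary models, let $T(x_0)$ be the least length for which some input gives informative data, or $\infty$ if there is none. Determine $T(x_0)$, and find a rule and a stopping criterion that attain it.

The input in the definition of $T(x_0)$ may depend on the true system and on $x_0$. The rule must therefore match a designer who knows both.

**Problem 2.** For state-space models, determine the least length at which some rule gives informative data for almost every $\theta\in K$.

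## 6. Online experiment design

Our starting point is that restarts do not help to generate independent vectors.

**Theorem 4.** *Let $g$ be a response and let $0\le t_1<\dots<t_k$. The following are equivalent.*

1. *$\dim W_{t_i}(g)\ge i$ for all $i\in[1,k]$.*
2. *There are inputs $u^1,\dots,u^k$ for which $g_{t_1}(u^1),\dots,g_{t_k}(u^k)$ are linearly independent.*
3. *For almost every single input $u$, the vectors $g_{t_1}(u),\dots,g_{t_k}(u)$ are linearly independent.*

*Proof.* Clearly 3 implies 2. Statement 2 implies 1 because the first $i$ vectors lie in $W_{t_i}(g)$.

Assume 1. Successively let $\mu_i$ be the least monomial whose coefficient lies outside the span of $c_{\mu_1},\dots,c_{\mu_{i-1}}$. By (4), some monomial of depth at most $t_i$ has this property. Hence $\mu_i$ exists and has depth at most $t_i$. By construction, $\mu_1\prec\dots\prec\mu_k$.

Choose vectors $\lambda_i$ with $\lambda_i^\top c_{\mu_j}=\delta_{ij}$. Minimality of $\mu_i$ gives $\lambda_i^\top c_\mu=0$ for $\mu\prec\mu_i$. Consider the matrix with entries
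$$
M_{ij}(u)=\lambda_i^\top g_{t_j}(u).
$$
Every monomial in $M_{ij}$ is at least $\sigma^{t_j}\mu_i$. In $M_{jj}$, the monomial $\sigma^{t_j}\mu_j$ occurs with coefficient one.

In the expansion of $\det M$, the term belonging to a permutation $\pi$ therefore contains only monomials that are at least
$$
\prod_{j=1}^k\sigma^{t_j}\mu_{\pi(j)}.
$$
By (3), exchanging an inverted pair of $\pi$ strictly decreases this product. The identity is thus its unique minimizer, and $\prod_j\sigma^{t_j}\mu_j$ has coefficient one in $\det M$. So $\det M$ is a nonzero analytic function, which proves 3. ∎

The next lemma bounds the time at which the spaces $W_t(g)$ stop growing.

**Lemma 5.**

(a) *Let $g$ be a nonzero scalar response and let $k$ be the first time with $g_k\not\equiv0$. If $k\ge1$, there is a channel $i$ such that the Jacobian of $(g_k,\dots,g_{2k-1})$ with respect to $(u_i(0),\dots,u_i(k-1))$ is nonsingular at some input.*

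(b) *If a response $g$ has order at most $n$, then $W_n(g)=W(g)$.*

*Proof.* (a) Let $\mu$ be the least monomial with $c_\mu\ne0$. Its depth is $k$, so it contains some $u_i(-k)$. Let $\alpha_j$ be its exponent of $u_i(-j)$. Then $\alpha_k>0$, and $\alpha_j=0$ for $j>k$. Put
$$
J_{ab}=u_i(b)\,\frac{\partial g_{k+a}}{\partial u_i(b)},\qquad a,b\in[0,k-1].
$$
All monomials in row $a$ are at least $\sigma^{k+a}\mu$. The coefficient of this monomial in $J_{ab}$ is $c_\mu\alpha_{k+a-b}$, which vanishes for $a>b$. Consequently $\prod_a\sigma^{k+a}\mu$ has coefficient $(c_\mu\alpha_k)^k\ne0$ in $\det J$.

(b) Suppose that $\lambda$ annihilates $W_n(g)$ but not $W(g)$. Then $\lambda^\top g$ has order at most $n$ and is first nonzero at a time $k>n$. This contradicts (a). ∎

Proposition 3 and Lemma 5(b) give a stopping criterion that needs only one simulation of a fitted model.

```text
1: procedure DictionaryExperiment(φ, L)
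2:    apply L random inputs, record the outputs, set t ← L
3:    repeat
4:       apply a random u(t), record y(t), set t ← t + 1
5:       let Θ be the explaining model of least Frobenius norm
6:       simulate Θ from rest up to time L(m+p), with a fresh random input
7:    until the last simulated regressor lies in V_t
8:    return the data and Θ
```

To state our first main result, put $d_i:=\min\{t:\dim W_t\ge i\}$ for $i\in[1,\rho]$.

**Theorem 6.** *Assume (A1) and (A2).*

(a) *For every $x_0$ with $T(x_0)<\infty$, the procedure almost surely stops at $t=T(x_0)$ and returns informative data.*

(b) *For every $x_0$ we have $T(x_0)\ge L+\rho$. Outside a closed null set of initial states,*
$$
T(x_0)=L+\rho .
$$

(c) *At the equilibrium,*
$$
T(0)=\rho+\max\Big(L,\ \max_{i\in[1,\rho]}(d_i-i+1)\Big)\le L+\rho+n.
$$

(d) *If each scalar argument of $\phi$ is also an entry of $\phi$, then $T(x_0)=L+\rho$ throughout a neighbourhood of $0$.*

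The proof needs one more lemma.

**Lemma 7.** *Under (A1) and (A2), we have $W_{L+n}=W$. Moreover, $\varphi(t)\in W$ for all $t\ge L$, all inputs and all initial states.*

*Proof.* For $t\ge L$ we can write $\varphi(t)=\psi(x(t-L),u_{[t-L,t]})$ with $\psi$ analytic. Let $\lambda$ annihilate $W_{L+n}$ and fix $w\in U^{L+1}$. Equip the true state equation with the output $\lambda^\top\psi(x,w)$. The resulting response vanishes at time $n$, so it is zero by Lemma 5(b).

Hence $\lambda^\top\psi(\cdot,w)$ vanishes at all states reachable from rest. By (A1) and analyticity, it vanishes on $X$. Thus $\psi$ takes all its values in $W_{L+n}$, which proves both claims. ∎

*Proof of Theorem 6.* By Proposition 3 and Lemma 7, the data are informative exactly when
$$
\operatorname{rank}\begin{bmatrix}\varphi(L)&\cdots&\varphi(t-1)\end{bmatrix}=\rho. \tag{7}
$$

(a) At $t=T(x_0)$, some $\rho\times\rho$ minor in (7) is a nonzero analytic function of the input. The data are therefore almost surely informative at this time. By definition they cannot be informative earlier.

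If the data are informative, the test in Line 7 succeeds by Proposition 3. Otherwise, Proposition 3 and Lemma 5(b) give a vector $\lambda\perp V_t$ with $\lambda^\top\varphi^\Theta_{\bar n}\not\equiv0$, and the test almost surely fails.

(b) The lower bound follows from (7). Fix any times $L\le t_1<\dots<t_\rho$, and let $D(x_0,u)$ be the determinant of $\varphi(t_1),\dots,\varphi(t_\rho)$ in a basis of $W$.

Since $W_{t_i+n}=W$, Theorem 4 gives a trajectory from rest whose regressors at the times $t_i+n$ are independent. Taking its state at time $n$ as the initial state shows that $D\not\equiv0$. The set
$$
Z=\{x_0\in X:D(x_0,\cdot)\equiv0\}
$$
is therefore closed and null. The choice $t_i=L+i-1$ proves (b).

(c) By Theorem 4, condition (7) can be met from rest exactly when there are times $L\le t_1<\dots<t_\rho\le t-1$ with $t_i\ge d_i$. The latest possible choice is $t_i=t-\rho-1+i$, which yields the formula. The inequality follows from $d_i\le L+n$.

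(d) Put $k=d_\rho$. We claim that $\dim W_s\ge s+1$ for $s\in[0,k]$. For $s=0$ this holds because $\varphi(0)$ contains $u(0)$.

If $k\ge1$, choose $\lambda$ annihilating $W_{k-1}$ but not $W_k$, and apply Lemma 5(a) to $\lambda^\top\varphi^{\Theta_{\rm true}}$. For $s\in[1,k]$, the first $s$ columns of the resulting Jacobian are independent. The functions being differentiated depend on $u_{[0,s-1]}$ only through $z(s)$. So the Jacobian of $z(s)$ has rank at least $s$ at some input. As $\varphi(s)$ contains both $z(s)$ and $u(s)$, its Jacobian has rank at least $s+1$ there. This proves the claim.

It follows that $d_i\le i-1$ for every $i$: use the claim if $i-1\le k$, and $d_i\le k$ otherwise. Part (c) now gives $T(0)=L+\rho$. Hence $0$ lies outside the closed set $Z$ for the times $t_i=L+i-1$. ∎

**Remark 8.** The proof of (b) allows arbitrary times. For almost every initial state and input, *any* $\rho$ distinct pairs $(\varphi(t),y(t))$ with $t\ge L$ determine the response. All other measurements may be missing.

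In contrast with Proposition 1, the randomization cannot be removed.

**Proposition 9.** *For all $L,k\ge1$, there are a dictionary of lag $L$ and a family of systems satisfying (A1) and (A2), each with $T(0)=L+k+1$, such that every deterministic rule needs at least $k(L+1)$ samples on some member started at rest.*

*Proof.* Take $m=p=1$ and $U=\mathbb R$. Put $P(t)=y(t-1)\cdots y(t-L)$ and
$$
\varphi(t)=\big(u(t),\,P(t),\,P(t)y(t-1),\,\dots,\,P(t)y(t-1)^{k-1}\big).
$$
The systems are $y(t)=u(t)+P(t)\,a(y(t-1))$, where $a$ is a polynomial of degree less than $k$. The state consists of the last $L$ outputs. From rest, the first $L$ outputs equal the inputs. Thus (A1) holds and $\dim W_L=k+1=\rho$. Theorem 6(c) gives $T(0)=L+k+1$.

Fix a deterministic rule. Call a time $t$ *fresh* if $P(t)\ne0$ and $y(t-1)\ne y(s-1)$ for all earlier fresh times $s$. At each of the first $k$ fresh times, prescribe
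$$
a(y(t-1))=-u(t)/P(t),
$$
so that $y(t)=0$. The outputs before and between these times are determined by values already prescribed. By interpolation, a polynomial $a$ with all these values exists.

The first fresh time is at least $L$, and each of these zero outputs makes $P$ vanish for the next $L$ steps. The $k$-th fresh time, if it exists, is therefore at least $k(L+1)-1$.

At a time that is not fresh, the last $k$ entries of $\varphi$ vanish or are proportional to those at an earlier fresh time. So (7) requires $k$ fresh times, and hence length at least $k(L+1)$. ∎

## 7. Experiment design with hidden states

We turn to the class of Section 4.2. Our second main result solves Problem 2 up to $2N+1$ samples.

**Theorem 10.** *Consider an analytic family (6) with $N$ states, $p$ outputs and compact parameter set $K$, started at rest.*

(a) *We have $\rho/p\le T_{\rm loc}\le\rho+2N$.*

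(b) *Under any design rule, deterministic or randomized, and for almost every $\theta\in K$, the data of length $t<T_{\rm loc}$ are almost surely not informative.*

(c) *There is an $\varepsilon>0$, depending only on the class, with the following property. For almost every $\theta\in K$, almost every input of length*
$$
T_{\rm loc}+2N+1
$$
*with entries in $(-\varepsilon,\varepsilon)$ gives informative data.*

In (c), "almost every" restricts the true parameter and the input. The competing parameters range over all of $K$.

The plan is to reduce the competitors to countably many responses and then separate these from the true one. The obstacle is that the inputs already applied might have steered two different models into states where their outputs agree. The next lemma excludes this for small inputs, uniformly over all pairs of models, however close their responses are.

**Lemma 11.** *For every $s\ge1$ there is an $\varepsilon>0$ such that the following holds. If $\theta,\theta'\in K$ have different responses and $v\in U^s$ has entries in $(-\varepsilon,\varepsilon)$, then*
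$$
w\longmapsto g^\theta_{s+2N}(v,w)-g^{\theta'}_{s+2N}(v,w),\qquad w\in U^{2N+1},
$$
*is not identically zero.*

*Proof.* Write $\xi=(\theta,\theta')$ and $\Delta^\xi=g^\theta-g^{\theta'}$. This response has order at most $2N$. Fix a closed cube $Q\subset U^{2N+1}$ with nonempty interior, and define the analytic function
$$
F(\xi,v)=\int_Q\big\|\Delta^\xi_{s+2N}(v,w)\big\|^2\,dw\qquad\text{on }\Omega^2\times U^s .
$$
It vanishes exactly when $\Delta^\xi_{s+2N}(v,\cdot)\equiv0$. By (2) and Lemma 5(b), we have $F(\xi,0)>0$ exactly when $\Delta^\xi\ne0$.

Suppose the lemma fails. By compactness of $K$, some point $(\xi_0,0)$ with $\xi_0\in K^2$ lies in the closure of
$$
B=\{(\xi,v)\in\Omega^2\times U^s:F(\xi,v)=0,\ F(\xi,0)>0\}.
$$
Curve selection gives an analytic curve $(\xi(\tau),v(\tau))$ that equals $(\xi_0,0)$ at $\tau=0$ and lies in $B$ for $\tau>0$.

Let $b\ge0$ be the largest integer such that $\tau^b$ divides the analytic map $(\tau,u)\mapsto\Delta_t^{\xi(\tau)}(u)$ for every $t$. It is finite because these maps are not all zero. Define the analytic maps
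$$
G_t^\tau(u)=\tau^{-b}\Delta_t^{\xi(\tau)}(u).
$$
For $\tau\ne0$, the sequence $G^\tau$ is a response of order at most $2N$. Identity (2) and the vanishing of Jacobian minors both persist at $\tau=0$. Hence $G^0$ is also a response of order at most $2N$. It is nonzero by the choice of $b$, so Lemma 5(b) gives $G^0_{2N}\not\equiv0$.

However, $G^\tau_{s+2N}(v(\tau),w)=0$ for all $\tau>0$ and all $w$. Letting $\tau\to0$ gives
$$
G^0_{2N}(w)=G^0_{s+2N}(0,w)=0\qquad\text{for all }w,
$$
a contradiction. ∎

*Proof of Theorem 10.* We first settle measurability. The pairs $(\theta,u)\in K\times U^t$ that give uninformative data form the projection of
$$
\{(\theta,\theta',u)\in K^2\times U^t:Y_t(\theta,u)=Y_t(\theta',u),\ g^\theta\ne g^{\theta'}\}.
$$
This set is the intersection of a closed set and an open set, so it is $\sigma$-compact. Its projection is therefore Borel, which justifies the uses of Fubini's theorem below.

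(a) The lower bound follows from $R_t\le pt$. For the upper bound, fix $\theta$ with $\dim S(\theta)=\rho$. Introduce an auxiliary input $\eta(t)\in\mathbb R^p$ and define
$$
e_t(u,\eta)=\big(\partial_\theta g_t^\theta(u)\big)^\top\eta(t).
$$
This is a response with input set $U\times\mathbb R^p$, and $W(e)=S(\theta)$.

For $\lambda\in\mathbb R^r$, the scalar response $\lambda^\top e$ is generated by the state equation in (6) together with
$$
\zeta(t+1)=(\partial_xf)\zeta(t)+(\partial_\theta f)\lambda,\qquad \lambda^\top e_t=\eta(t)^\top\big((\partial_xh)\zeta(t)+(\partial_\theta h)\lambda\big).
$$
This is a system with $2N$ states. Its origin is an equilibrium because $\partial_\theta f(0,0,\theta)=0$. Applying Lemma 5(b) for every $\lambda$ gives $W_{2N}(e)=W(e)$.

By Theorem 4, the vectors $e_{2N},\dots,e_{2N+\rho-1}$ are independent for some $(u,\eta)$. They lie in the row space of $\partial_\theta Y_{\rho+2N}(\theta,u)$. Hence $R_{\rho+2N}=\rho$.

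(b) By Fubini's theorem it suffices to treat a deterministic rule. Fix $t<T_{\rm loc}$, and let $E\subseteq K$ be the Borel set of parameters whose first $t$ samples are informative. The set $\Omega^\circ=\{\theta:\dim S(\theta)=\rho\}$ is open. Its complement is null, since it lies in the zero set of a nonzero analytic minor.

For $j\in[0,t]$, call a connected analytic submanifold $M\subseteq\Omega^\circ$ a *$j$-leaf* if:

- all $\theta\in M$ produce the same $y_{[0,j-1]}$ under the rule, and hence the same $u_{[0,j]}$;
- the tangent space of $M$ at each $\theta$ is $\ker\partial_\theta Y_j(\theta,u)$, with this input held fixed.

The components of $\Omega^\circ$ are $0$-leaves. We show by downward induction on $j$ that $E\cap M$ is null in every $j$-leaf $M$.

If $j=t$, then $\dim M\ge r-R_t>r-\rho$. The tangent space is therefore not orthogonal to $S(\theta)$, so some entry of some $g_s^\theta(w)$ is a nonconstant analytic function of $\theta\in M$. All points of $E\cap M$ produce the same informative data and thus have the same response. They lie in one level set of this function, which is null in $M$.

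If $j<t$, the output $y(j)$ is an analytic function on $M$. It has maximal rank on an open subset of full measure. By the constant rank theorem, this subset is covered by countably many product charts whose slices are connected level sets of $y(j)$. These slices are $(j+1)$-leaves. The induction hypothesis and Fubini's theorem show that $E\cap M$ is null.

The case $j=0$ proves (b).

(c) Put $s=T_{\rm loc}$ and take $\varepsilon$ from Lemma 11, small enough that $(-\varepsilon,\varepsilon)^m\subseteq U$. Select $\rho$ entries $\tilde Y(\theta,v)$ of $Y_s(\theta,v)$ whose $\theta$-Jacobian has rank $\rho$ somewhere. For almost every $v\in(-\varepsilon,\varepsilon)^{ms}$, the map $\tilde Y(\cdot,v):\Omega\to\mathbb R^\rho$ is a submersion outside a null set. Fix such a $v$.

By Sard's theorem, the critical values of this map form a null set. Their preimage is also null, since submersions pull null sets back to null sets. Thus, for almost every $\theta\in K$, the fibre
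$$
\mathcal F=\{\theta'\in\Omega:\tilde Y(\theta',v)=\tilde Y(\theta,v)\}
$$
consists entirely of regular points. It is then a submanifold with at most countably many components.

At each $\theta'\in\mathcal F$, the $\rho$ gradients of $\tilde Y$ are independent and belong to $S(\theta')$. As $\dim S(\theta')\le\rho$, they span it. Every tangent vector of $\mathcal F$ is therefore orthogonal to $S(\theta')$, so the whole response is constant on each component of $\mathcal F$.

Hence at most countably many responses occur in $\mathcal F\cap K$. Consider one that differs from $g^\theta$. By Lemma 11, it gives the true output at time $s+2N$ only for a null set of continuations $w\in U^{2N+1}$. Outside the union of these null sets, the input $(v,w)$ gives informative data. Fubini's theorem completes the proof. ∎

## 8. Illustrative examples

### 8.1. The shortest length depends on the unknown system

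Take $m=p=1$ and $L=2$. Let $\phi$ consist of the 20 monomials of degree one or two in its five arguments. Theorem 6 gives the following lengths for almost all initial states, including all those near $0$.

| True system | $\rho$ | $T(x_0)$ |
|---|---|---|
| $y(t)=u(t-1)+\tfrac12y(t-1)$ | 14 | 16 |
| $y(t)=u(t-1)+y(t-1)^2$ | 19 | 21 |
| $y(t)=u(t-2)+y(t-2)^2$ | 20 | 22 |

The values of $\rho$ arise because the five arguments fill a hyperplane, an irreducible quadric and all of $\mathbb R^5$, respectively.

Exceptional initial states can occur. The system $x(t+1)=x(t)+u(t)(1-x(t))$, $y=x$, is accessible from rest, but it never leaves $x_0=1$.

### 8.2. The additive terms in Theorem 10 are needed

Let $N\ge1$ and $K=[-1,1]\subset\mathbb R$. Consider the transfer functions
$$
\theta^2+\frac1{z^N-\theta}=\theta^2+z^{-N}+\theta z^{-2N}+\cdots .
$$
Here $T_{\rm loc}=1$, but $\theta$ and $-\theta$ give the same first $2N$ outputs for every input. For $\theta\neq0$, an informative experiment thus has length at least $T_{\rm loc}+2N$. Part (c) is therefore sharp to within one sample.

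Deleting the constant term $\theta^2$ gives $T_{\rm loc}=2N+1=\rho+2N$, so the upper bound in (a) is attained.

### 8.3. Exceptional parameters can need much longer experiments

Let $U=(-1,1)$, let $K$ be the cube $|\theta_i|\le1$ in $\mathbb R^r$, and consider
$$
y(t)=\theta_r\prod_{j=0}^Na(u(t-j)),\qquad a(v)=v\prod_{i=1}^{r-1}(v-\theta_i).
$$
The state consists of $N$ past inputs. Suppose the true system has $\theta_r=0$.

Given any input, choose a competitor with $\theta_r=1$ and $\theta_i=u(i(N+1)-1)$ for $i<r$. For $t\le r(N+1)-2$, the window $[t-N,t]$ contains a time $i(N+1)-1$ with $i\in[0,r-1]$. At that time $a(u(\cdot))$ vanishes, where $u(-1)=0$.

The competitor has a nonzero response, yet its first $r(N+1)-1$ outputs are zero. Every informative experiment thus needs at least $r(N+1)$ samples, and Theorem 10(c) cannot hold for every parameter.

### 8.4. Compactness and small inputs cannot be dropped

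Consider
$$
z(t+1)=z(t)+u(t)z(t)^2,\qquad z(0)=\theta,\qquad y(t)=u(t-1)z(t).
$$
This has the form (6) with state $(z(t)-\theta,u(t-1))$. Distinct parameters have distinct responses, because $y(1)=\theta u(0)+\theta^2u(0)^2$.

If $c$ is the first nonzero input, then $\theta$ and $-\theta-1/c$ give the same outputs forever. For a compact parameter set, a small $c$ places this competitor outside the class. If the parameters range over $\mathbb R$, no choice of $c$ does so.

## 9. Comparison to previous work

**Linear systems.** Take a minimal linear system of lag at most $L$, the linear dictionary and $U=\mathbb R^m$. Then $\rho=(L+1)m+n$. The determinant $D$ in the proof of Theorem 6 is homogeneous in $(x_0,u)$, so $Z$ is a closed cone. By part (d) it omits $0$, and it is therefore empty.

We recover the length $L+(L+1)m+n$ of [2] for every initial state. This is also the length in [4] when $L^a=L$. The further reduction to $L^a$ uses an order bound, which our dictionary class does not impose.

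**Dictionary models.** Input designs for particular nonlinear classes or near an equilibrium are given in [12, 13]. Statistical bounds for analytic dictionaries with measured states are obtained in [14]. The zero-one law of [6] does not specify which lengths are informative. Theorem 6 gives the exact noise-free length, allows redundant dictionaries and detects that length from the data.

**Hidden states.** For a fixed true parameter, the results of [5] give identification from $r+1$ generic independent experiments. By Lemma 5, runs of length $2N+1$ distinguish the models (6). This route uses $(r+1)(2N+1)$ time steps and $r$ resets.

Theorem 10 uses at most $r+4N+1$ steps and no reset, in exchange for compactness, small inputs and a null set of exceptional parameters. For example, the single-input single-output network $x(t+1)=\tanh(Ax(t)+bu(t))$, $y=c^\top x$, with 50 states has 2,600 parameters. The two bounds are 262,701 and 2,801 steps.

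## 10. Conclusions

For dictionary models of accessible analytic systems, the linear count survives from almost every initial state: after one window has been filled, each further sample supplies a new direction. Attaining this count requires randomization in general.

For analytic state-space families with compact parameter sets, started at rest, small random inputs are within $2N+1$ samples of the best design for almost every system.

These results concern uniqueness from exact data. They do not bound the sensitivity to noise, and Theorem 10 provides neither an explicit $\varepsilon$ nor an efficient algorithm for computing the parameter.
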